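\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\rmT}{{\rm T}}
\newcommand{\BBR}{{\mathbb R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Generalized Forgetting Recursive Least Squares: A Short Proof of Stability and a Corrected Robustness Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the stability theorem of Lai and Bernstein for generalized forgetting recursive least squares (GF-RLS) with fixed parameters and no noise.
First, all four statements of that theorem are obtained, under the original hypotheses, from one identity for the a posteriori prediction error and the Cauchy--Schwarz inequality.
Second, under the hypotheses for exponential stability, a geometric series gives an ultimate bound on the error when the parameters, their drift, and the measurement and regressor noise are bounded.
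This bound implies the one stated by Lai and Bernstein if the parameters are fixed or if the covariance after forgetting is bounded by the identity.
Finally, a counterexample shows that their bound is false in general, because its drift term omits a factor.
\end{abstract}

\begin{IEEEkeywords}
a posteriori error, errors-in-variables, persistent excitation, recursive least squares, stability analysis
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{ecursive} least squares (RLS) must discard old information if it is to follow parameters that change, and many rules for doing so are in use.
Lai and Bernstein \cite{LB} describe these rules by a single forgetting matrix, which is subtracted from the inverse covariance at each step.
Their framework, generalized forgetting RLS (GF-RLS), covers exponential, variable-rate, and directional forgetting as well as resetting.
As discussed in \cite{LB}, earlier general analyses include \cite{Parkum}, for scalar measurements, and \cite{Bin}, for a wider class of estimators under different hypotheses.
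To place the present work, we review 1) stability, 2) robustness, and 3) the origin of the techniques used here.

\subsubsection{Stability}
With a constant forgetting factor less than one, the usual Lyapunov function contracts at every step \cite{Johnstone,BB}.
A general forgetting matrix may be singular or zero, so that the decrease must be collected over a window of excitation.
Theorem 2 of \cite{LB} does this and obtains four stability guarantees.
Its proof, the only one we know of at this generality, uses six lemmas and a general Lyapunov theorem.
The steps include the matrix inversion lemma, a block-triangular factorization of the stacked regressors, a norm inequality for partitioned matrices, and passage to a subsampled system and back.

\subsubsection{Robustness}
Theorem 3 of \cite{LB} states an explicit ultimate bound on the error under parameter drift, measurement noise, and regressor noise.
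Its proof is a second Lyapunov analysis, with four more lemmas and a general theorem on ultimate boundedness.

\subsubsection{Techniques}
Our ingredients are classical.
Writing an update in terms of the a posteriori prediction error, and bounding prediction errors and parameter increments by the decrease of a Lyapunov function, are standard in adaptive control \cite{GS,Landau}.
Comparing the decrease over a window with the state at the end of the window goes back to the stability theory of the Kalman filter \cite{DP,Jazwinski}, which is the closest precedent for our argument.
In fact, GF-RLS with positive-semidefinite forgetting is a Kalman filter \cite{LBK}.
However, its process noise may vanish, so the uniform controllability assumed in that theory is not available.
We use no result of these works in our proofs.

\subsection{Contributions}
\begin{enumerate}
\item We prove all four statements of \cite[Theorem 2]{LB} under the original hypotheses. See section \ref{sec:stab}.
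The entire proof is Appendix C, which has one lemma and none of the steps listed above.
The saving comes from two choices. We measure the error by the inverse covariance \emph{after} forgetting, and we use the prediction error \emph{after} the update.
The one-step decrease then follows by expanding a square, and the same identity telescopes over the window.

\item We deduce robustness, under the hypotheses of \cite[Theorem 3]{LB}, by summing a geometric series. See section \ref{sec:rob}.
We recover the bound stated in \cite{LB} when the parameters are fixed, and also when the constant $b$ in condition A2) below is at most $1$.
We do not recover it in general, and Proposition \ref{prop:counter} shows that it is false in general.
Our drift term carries a factor $\sqrt{b/a}$, where $a$ is the lower bound on the covariance, and a factor of this order is necessary.

\item We answer a question raised in \cite[section III-A]{LB}. If A2) is weakened to an upper bound on the covariance, then the two Lyapunov stability statements survive, but the two convergence statements do not. See subsection \ref{subsec:disc}.
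\end{enumerate}

\subsection{Notation and Terminology}
We keep the notation of \cite{LB}.
The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.
For symmetric $S$, we write $\|x\|_S^2\triangleq x^\rmT Sx$.
Empty sums are zero, and empty products are the identity.

\begin{defin}
A sequence $(\phi_k)_{k\ge k_0}$ in $\BBR^{p\times n}$ is \emph{persistently exciting} with lower bound $\alpha>0$ and window $N\ge1$ if $\sum_{i=k}^{k+N-1}\phi_i^\rmT\phi_i\succeq\alpha I_n$ for all $k\ge k_0$.
It is \emph{bounded} with upper bound $\beta$ if $\|\phi_k\|^2\le\beta$ for all $k\ge k_0$.
\end{defin}

\section{Generalized Forgetting Recursive Least Squares (GF-RLS)}
\label{sec:alg}

The following assumptions hold throughout.
Let $\theta_0\in\BBR^n$, and let $P_0\in\BBR^{n\times n}$ be positive definite.
For each $k\ge0$, we are given a measurement $y_k\in\BBR^p$, a regressor $\phi_k\in\BBR^{p\times n}$, a positive-definite weight $\Gamma_k\in\BBR^{p\times p}$, and a symmetric forgetting matrix $F_k\in\BBR^{n\times n}$.
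GF-RLS is the recursion
\begin{align}
P_{k+1}^{-1}&=S_k+\phi_k^\rmT\Gamma_k^{-1}\phi_k, \label{eq:P}\\
\theta_{k+1}&=\theta_k+P_{k+1}\phi_k^\rmT\Gamma_k^{-1}(y_k-\phi_k\theta_k), \label{eq:theta}
\end{align}
where it is required that, for all $k\ge0$,
\begin{align}
S_k\triangleq P_k^{-1}-F_k\succ0. \label{eq:S}
\end{align}
Summing \eqref{eq:P} shows that \eqref{eq:S} is the same as the hypothesis
$F_k\prec P_0^{-1}+\sum_{i<k}(\phi_i^\rmT\Gamma_i^{-1}\phi_i-F_i)$ of \cite{LB}.
For completeness, we recall the least-squares interpretation of the recursion \cite[Theorem 1]{LB}, which is not needed later.

\begin{theo}
\label{theo:cost}
For all $k\ge0$, $\theta_{k+1}$ is the unique global minimizer of
\begin{align*}
J_k(\hat\theta)\triangleq{}&\sum_{i=0}^k\Big(\|y_i-\phi_i\hat\theta\|_{\Gamma_i^{-1}}^2-\|\hat\theta-\theta_i\|_{F_i}^2\Big)\\
&+\|\hat\theta-\theta_0\|_{P_0^{-1}}^2.
\end{align*}
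\end{theo}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{Stability of Fixed Parameter Estimation}
\label{sec:stab}

Suppose in this section that $y_k=\phi_k\theta$ for a fixed $\theta\in\BBR^n$ and all $k\ge0$.
Define the weighted regressor $\bar\phi_k\triangleq\Gamma_k^{-1/2}\phi_k$.
By \eqref{eq:P} and \eqref{eq:theta}, the error $\tilde\theta_k\triangleq\theta_k-\theta$ obeys
\begin{align}
\tilde\theta_{k+1}=M_k\tilde\theta_k, \label{eq:err}
\end{align}
where
\begin{align}
M_k\triangleq I_n-P_{k+1}\bar\phi_k^\rmT\bar\phi_k=P_{k+1}S_k. \label{eq:M}
\end{align}
For a given $k_0\ge0$, the conditions of \cite{LB} are as follows:
\begin{itemize}
\item[\textit{A1)}] $F_k\succeq0$ for all $k\ge k_0$.
\item[\textit{A2)}] For some $b>0$, $S_k^{-1}\preceq bI_n$ for all $k\ge k_0$.
\item[\textit{A3)}] For some $a>0$, $P_k\succeq aI_n$ for all $k\ge k_0$.
\item[\textit{A4)}] $(\bar\phi_k)_{k\ge k_0}$ is persistently exciting with lower bound $\bar\alpha$ and window $N$, and is bounded with upper bound $\bar\beta$.
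\end{itemize}
Whenever the constants involved are available, we write
\begin{gather}
t\triangleq b\bar\beta,\qquad C\triangleq1+(N-1)t+\tfrac{N(N-1)}{2}t^2, \label{eq:C}\\
\Delta\triangleq\frac{C}{a\bar\alpha},\qquad q\triangleq\sqrt{\frac{\Delta}{1+\Delta}}\in(0,1). \label{eq:q}
\end{gather}
The next result is \cite[Theorem 2]{LB}, supplemented by an explicit rate.
The stability notions are recalled in Appendix A.

\begin{theo}
\label{theo:stab}
Let $k_0\ge0$, and assume A1) and A2). Then the equilibrium $\tilde\theta_k\equiv0$ of \eqref{eq:err} is
\begin{enumerate}
\item Lyapunov stable;
\item uniformly Lyapunov stable, if A3) holds;
\item globally asymptotically stable, if A4) holds;
\item globally uniformly exponentially stable, if A3) and A4) hold.
\end{enumerate}
Moreover, in case 4), for all $k\ge\ell\ge k_0$ and $x\in\BBR^n$,
\begin{align}
\|M_{k-1}\cdots M_\ell\,x\|\le\sqrt b\;q^{\lfloor(k-\ell)/N\rfloor}\,\|x\|_{S_\ell}. \label{eq:decay}
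\end{align}
\end{theo}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Discussion of Condition A2)}
\label{subsec:disc}

Lai and Bernstein ask whether A2) can be weakened to $P_k\preceq bI_n$.
For statements 1) and 2), it can.
Indeed, under A1) alone, \eqref{eq:step} in Appendix C gives
$\|\tilde\theta_k\|_{P_k^{-1}}\ge\|\tilde\theta_k\|_{S_k}\ge\|\tilde\theta_{k+1}\|_{P_{k+1}^{-1}}$.
Hence, if $P_k\preceq bI_n$, then, for $k\ge\ell\ge k_0$,
\begin{align}
\|\tilde\theta_k\|\le\sqrt b\,\|\tilde\theta_\ell\|_{P_\ell^{-1}}, \label{eq:weak}
\end{align}
and both statements follow as in Appendix C.

For statements 3) and 4), it cannot.
Take $P_0=I_2$, $\Gamma_k=1$, and $\phi_k=[\,(-1)^k\ \ 1\,]$, and choose $F_k$ so that $S_k=\diag(1,2^{-k-3})$.
Then $F_0=\diag(0,\tfrac78)$ and $F_{k+1}=\diag(0,2^{-k-4})+\phi_k^\rmT\phi_k$, so A1) holds.
Condition A4) holds with $N=\bar\alpha=\bar\beta=2$, and \eqref{eq:P} gives $\tfrac13I_2\preceq P_k\preceq3I_2$.
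Write $\tilde\theta_k=[u_k\ \ v_k]^\rmT$, and start from $u_0=1$ and $v_0=0$.
By \eqref{eq:weak}, $\|\tilde\theta_k\|\le\sqrt3$.
By \eqref{eq:key} in Appendix C, $S_k(\tilde\theta_k-\tilde\theta_{k+1})$ is a multiple of $\phi_k^\rmT$, and thus
\begin{align*}
|u_k-u_{k+1}|=2^{-k-3}|v_k-v_{k+1}|\le2^{-k-2}\sqrt3.
\end{align*}
Therefore $u_k\ge1-\sqrt3/2>0$ for all $k$, and the error does not converge to zero.

\section{Robustness to Parameter Drift, Measurement Noise, and Regressor Noise}
\label{sec:rob}

Suppose now that, for all $k\ge0$,
\begin{align*}
\theta_{{\rm true},k+1}&=\theta_{{\rm true},k}+\delta_{\theta,k},\\
y_k&=(\phi_k+\delta_{\phi,k})\theta_{{\rm true},k}+\delta_{y,k},
\end{align*}
and put $\theta_{{\rm true},-1}\triangleq\theta_{{\rm true},0}$ and $\delta_{\theta,-1}\triangleq0$.
Define $\bar\delta_{y,k}\triangleq\Gamma_k^{-1/2}\delta_{y,k}$, $\bar\delta_{\phi,k}\triangleq\Gamma_k^{-1/2}\delta_{\phi,k}$, and
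$\nu_k\triangleq\bar\delta_{\phi,k}\theta_{{\rm true},k}+\bar\delta_{y,k}$.
By \eqref{eq:theta}, the error $\check\theta_k\triangleq\theta_k-\theta_{{\rm true},k-1}$ obeys
\begin{align}
\check\theta_{k+1}=M_k(\check\theta_k-\delta_{\theta,k-1})+P_{k+1}\bar\phi_k^\rmT\nu_k. \label{eq:noisy}
\end{align}
The remaining conditions of \cite{LB} ask for nonnegative constants such that, for all $k\ge k_0$,
\begin{itemize}
\item[\textit{A5)}] $\|\delta_{\theta,k}\|\le\delta_\theta$,
\item[\textit{A6)}] $\|\bar\delta_{y,k}\|\le\bar\delta_y$,
\item[\textit{A7)}] $\|\bar\delta_{\phi,k}\|^2\le\bar\delta_\phi$,
\item[\textit{A8)}] $\|\theta_{{\rm true},k}\|\le\theta_{\max}$.
\end{itemize}
These imply that $\|\nu_k\|\le\nu\triangleq\bar\delta_\phi^{1/2}\theta_{\max}+\bar\delta_y$.
To allow a direct comparison, we state our bound using the constant $\Delta_N$ of \cite{LB}. Let
\begin{align}
\Delta_N&\triangleq\frac{N}{a\bar\alpha}(1+t)\Big(1+\frac{N-1}{2}t^2\Big)-1, \label{eq:DN}\\
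\gamma&\triangleq N\Big(\Delta_N+\sqrt{\Delta_N+\Delta_N^2}\Big). \label{eq:gamma}
\end{align}

\begin{theo}
\label{theo:rob}
Assume A1) through A8) for some $k_0\ge0$, and let
\begin{align}
\zeta\triangleq\sqrt{b/a}\;\delta_\theta+b\bar\beta^{1/2}\nu. \label{eq:zeta}
\end{align}
If $\zeta>0$, then \eqref{eq:noisy} is globally uniformly ultimately bounded with bound $\varepsilon=\gamma\zeta$.
If $\zeta=0$, then the same is true with every bound $\varepsilon>0$.
\end{theo}

\begin{IEEEproof}
As in \cite{LB}, we use $P_{k+1}=M_kS_k^{-1}$ to write \eqref{eq:noisy} as
$\check\theta_{k+1}=M_k(\check\theta_k-\zeta_k)$, where
$\zeta_k\triangleq\delta_{\theta,k-1}-S_k^{-1}\bar\phi_k^\rmT\nu_k$.
For $k>k_0$, we have $S_k\preceq\frac1aI_n$ and $\bar\phi_kS_k^{-1}\bar\phi_k^\rmT\preceq b\bar\beta I_p$, and thus
$\sqrt b\,\|\zeta_k\|_{S_k}\le\zeta$.
For $k\ge\ell>k_0$, apply \eqref{eq:decay} to each term of
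\begin{align*}
\check\theta_k=M_{k-1}\cdots M_\ell\,\check\theta_\ell-\sum_{i=\ell}^{k-1}M_{k-1}\cdots M_i\,\zeta_i.
\end{align*}
With $g\triangleq\sum_{m\ge1}q^{\lfloor m/N\rfloor}$, this gives
\begin{align}
\|\check\theta_k\|\le\sqrt{b/a}\;q^{\lfloor(k-\ell)/N\rfloor}\|\check\theta_\ell\|+g\zeta. \label{eq:iss}
\end{align}
The first term tends to zero as $k-\ell\to\infty$, uniformly in $\ell$ and in bounded $\check\theta_\ell$.
Since $g<\gamma$ by Lemma \ref{lem:const} in Appendix D, the claim follows for initial steps $\ell>k_0$.
If $\ell\le k_0$, then at most $k_0+1$ fixed affine maps carry a bounded set of initial errors to a bounded set at step $k_0+1$, and \eqref{eq:iss} applies from there.
\end{IEEEproof}

\subsection{Discussion of the Ultimate Bound}

Under the same hypotheses, \cite[Theorem 3]{LB} states the bound
\begin{align}
\varepsilon_{\rm LB}\triangleq\max\{1,1/\sqrt a\}\;\gamma\,\big(\delta_\theta+b\bar\beta^{1/2}\nu\big). \label{eq:LB}
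\end{align}
If $b\le1$ or $\delta_\theta=0$, then $\gamma\zeta\le\varepsilon_{\rm LB}$, and so Theorem \ref{theo:rob} proves that statement.\footnote{Ultimate boundedness is defined by a strict inequality, so a bound of $0$ has to be read as ``every positive bound.''}
Without some such restriction, the statement is false.

\begin{prop}
\label{prop:counter}
For every integer $s\ge24$, there is an instance of GF-RLS that satisfies A1) through A8) with $k_0=0$, $a=1$, $b=2s^2$, $N=1$, $\delta_\theta=1$, and $\nu=0$, and in which
$\|\check\theta_k\|>\frac{s}{24}\,\varepsilon_{\rm LB}$ for infinitely many $k$.
\end{prop}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

In these instances $\sqrt{b/a}=\sqrt2\,s$, so the factor $\sqrt{b/a}$ in \eqref{eq:zeta} cannot be replaced by a function of $b/a$ of smaller order.
The factor is lost in \cite[Theorem 5]{LB}, which passes from a bound on $\sqrt V$ to a bound on $\|x\|$ without accounting for the constant in $V\ge\|x\|^2/b$.

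\subsection{Specialization to Errors-in-Variables}

For fixed parameters and $\nu>0$, Theorem \ref{theo:rob} gives the ultimate bound $\gamma b\bar\beta^{1/2}\nu$.
Thus the errors-in-variables bound of \cite[section IV-B]{LB} is correct, and it remains so when the factor $\max\{1,1/\sqrt a\}$ is deleted.

\section{Conclusion}

Under A1) and A2), the a posteriori prediction error controls both how far the GF-RLS estimate moves and how much its Lyapunov function must fall.
This observation, together with A3) and A4) where they are assumed, yields all four stability guarantees of \cite{LB}.
Robustness under A1) through A8) then follows by linearity.
The noise term of the bound in \cite{LB} is confirmed, whereas the drift term needs a factor of order $\sqrt{b/a}$.

\section*{Appendix A: Discrete-Time Stability Definitions}

Consider solutions $(x_k)_{k\ge\ell}$ of $x_{k+1}=f(k,x_k)$ with arbitrary initial step $\ell\ge0$ and initial state $x_\ell$.

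\begin{defin}
An equilibrium $x_k\equiv0$ is
\begin{itemize}
\item[\textit{i)}] \emph{Lyapunov stable} if, for each $\varepsilon>0$ and $\ell$, there is $\delta>0$ such that $\|x_\ell\|<\delta$ implies $\|x_k\|<\varepsilon$ for all $k\ge\ell$;
\item[\textit{ii)}] \emph{uniformly Lyapunov stable} if this $\delta$ can be chosen independently of $\ell$;
\item[\textit{iii)}] \emph{globally asymptotically stable} if it is Lyapunov stable and every solution tends to zero;
\item[\textit{iv)}] \emph{globally uniformly exponentially stable} if there are $c>0$ and $\rho\in(0,1)$ such that every solution satisfies $\|x_k\|\le c\rho^{k-\ell}\|x_\ell\|$ for all $k\ge\ell$.\footnote{The exponent is printed in \cite{LB} with $k$ in place of $k-\ell$. Taking $k=\ell$ large shows that this is a misprint.}
\end{itemize}
\end{defin}

\begin{defin}
The system is \emph{globally uniformly ultimately bounded with bound $\varepsilon$} if, for each $\delta>0$, there is $K$, independent of $\ell$, such that $\|x_\ell\|<\delta$ implies $\|x_k\|<\varepsilon$ for all $k\ge\ell+K$.
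\end{defin}

\section*{Appendix B: Proof of Theorem \ref{theo:cost}}

\begin{IEEEproof}[Proof of Theorem \ref{theo:cost}]
We claim that $\frac12\nabla J_k(\hat\theta)=P_{k+1}^{-1}(\hat\theta-\theta_{k+1})$ for all $k\ge-1$.
This is clear for $k=-1$, where the sum in $J_k$ is empty.
If it holds for $k-1$, then, by \eqref{eq:P},
\begin{align*}
\tfrac12\nabla J_k(\hat\theta)
&=S_k(\hat\theta-\theta_k)-\phi_k^\rmT\Gamma_k^{-1}(y_k-\phi_k\hat\theta)\\
&=P_{k+1}^{-1}(\hat\theta-\theta_k)-\phi_k^\rmT\Gamma_k^{-1}(y_k-\phi_k\theta_k),
\end{align*}
and \eqref{eq:theta} gives the claim for $k$.
Since $P_{k+1}^{-1}\succ0$, $J_k$ is strictly convex with minimizer $\theta_{k+1}$.
\end{IEEEproof}

\section*{Appendix C: Proof of Theorem \ref{theo:stab}}

Let $(x_k)_{k\ge\ell}$ be a solution of \eqref{eq:err} with $\ell\ge k_0$.
Define the Lyapunov function and the a posteriori prediction error by
\begin{align*}
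V_k\triangleq\|x_k\|_{S_k}^2,\qquad e_k\triangleq\bar\phi_kx_{k+1}.
\end{align*}

\begin{lem}
\label{lem:main}
Assume A1). Then $V_k$ is nonincreasing.
If A2) and A4) also hold, then, for all $k\ge\ell$,
\begin{align}
\bar\alpha\|x_{k+N}\|^2\le C\,(V_k-V_{k+N}). \label{eq:window}
\end{align}
\end{lem}

\begin{IEEEproof}
By \eqref{eq:M} and \eqref{eq:P}, $S_kx_k=P_{k+1}^{-1}x_{k+1}=S_kx_{k+1}+\bar\phi_k^\rmT e_k$, that is,
\begin{align}
x_k=x_{k+1}+S_k^{-1}\bar\phi_k^\rmT e_k. \label{eq:key}
\end{align}
Expand $\|x_k\|_{S_k}^2$ using \eqref{eq:key}, and discard the square of the last term. By \eqref{eq:P} and $F_{k+1}\succeq0$,
\begin{align}
V_k&\ge\|x_{k+1}\|_{S_k}^2+2\|e_k\|^2\nonumber\\
&=\|x_{k+1}\|_{P_{k+1}^{-1}}^2+\|e_k\|^2\ge V_{k+1}+\|e_k\|^2. \label{eq:step}
\end{align}
This proves the first claim.

Now let $i$ and $j$ range over $\{k,\dots,k+N-1\}$, and put $\eta_i\triangleq\|e_i\|$.
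By \eqref{eq:step}, $E\triangleq\sum_i\eta_i^2\le V_k-V_{k+N}$.
Telescoping \eqref{eq:key} from $x_{i+1}$ to $x_{k+N}$ and multiplying by $\bar\phi_i$ gives
\begin{align*}
\bar\phi_ix_{k+N}=e_i-\sum_{j>i}\bar\phi_iS_j^{-1}\bar\phi_j^\rmT e_j,
\end{align*}
where $\|\bar\phi_iS_j^{-1}\bar\phi_j^\rmT\|\le b\bar\beta=t$.
Hence, by persistent excitation,
\begin{align*}
\bar\alpha\|x_{k+N}\|^2&\le\sum_i\Big(\eta_i+t\sum_{j>i}\eta_j\Big)^2\\
&=E+t\sum_{i<j}2\eta_i\eta_j+t^2\sum_i\Big(\sum_{j>i}\eta_j\Big)^2\\
&\le E+(N-1)tE+\tfrac{N(N-1)}2t^2E=CE.
\end{align*}
The last inequality uses $2\eta_i\eta_j\le\eta_i^2+\eta_j^2$ and the Cauchy--Schwarz bound $(\sum_{j>i}\eta_j)^2\le(k+N-1-i)E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theo:stab}]
First let $k\ge\ell\ge k_0$.
\begin{enumerate}
\item By A2) and Lemma \ref{lem:main}, $\|x_k\|^2\le bV_k\le bV_\ell\le b\|S_\ell\|\,\|x_\ell\|^2$.

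\item By A1) and A3), $S_\ell\preceq P_\ell^{-1}\preceq\frac1aI_n$, so the constant in 1) is at most $b/a$ for every $\ell$.

\item The sequence $V_k$ is nonincreasing and nonnegative, so it converges. The right side of \eqref{eq:window} therefore tends to zero, and hence so does $x_k$.

\item By \eqref{eq:window}, $V_{k+N}\le\frac1a\|x_{k+N}\|^2\le\Delta(V_k-V_{k+N})$, that is, $V_{k+N}\le q^2V_k$.
Therefore $\|x_k\|^2\le bV_k\le b\,q^{2\lfloor(k-\ell)/N\rfloor}V_\ell$, which is \eqref{eq:decay}.
Exponential stability follows with $\rho=q^{1/N}$ and $c=q^{-1}\sqrt{b/a}$.
\end{enumerate}
Finally, there is $c_0\ge1$ such that $\|M_{k-1}\cdots M_\ell\|\le c_0$ for the finitely many pairs $0\le\ell\le k\le k_0$.
Hence the conclusions extend to initial steps $\ell<k_0$, with the bounds on $\|x_k\|$ multiplied by a constant.
\end{IEEEproof}

\section*{Appendix D: Lemma Used in the Proof of Theorem \ref{theo:rob}}

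The following lemma serves only to express our bound in terms of the constant $\Delta_N$ of \cite{LB}.

\begin{lem}
\label{lem:const}
Assume A1) through A4). Then $g=\sum_{m\ge1}q^{\lfloor m/N\rfloor}<\gamma$.
\end{lem}

\begin{IEEEproof}
Let $h(z)\triangleq z+\sqrt{z+z^2}$.
By \eqref{eq:q}, $q/(1-q)=h(\Delta)$, so $g=N-1+Nh(\Delta)$, whereas $\gamma=Nh(\Delta_N)$.
Since $h'\ge2$ on $(0,\infty)$, it suffices to show that $\Delta_N-\Delta>\frac{N-1}{2N}$.

By A4), $\bar\alpha\le N\bar\beta$, and $\bar\phi_k\ne0$ for some $k\ge k_0$.
For that $k$, the inequalities $\frac1bI_n+\bar\phi_k^\rmT\bar\phi_k\preceq P_{k+1}^{-1}\preceq\frac1aI_n$ give $a<b$.
Thus $a\bar\alpha<Nt$.
On the other hand, \eqref{eq:C}, \eqref{eq:q}, and \eqref{eq:DN} give
\begin{align*}
a\bar\alpha(\Delta_N+1-\Delta)=t+(N-1)\big(1+\tfrac N2t^3\big)\ge\tfrac{3N-1}{2}\,t.
\end{align*}
The inequality is trivial for $N=1$. For $N\ge2$, it follows from the arithmetic--geometric mean bound $\frac12+\frac12+t^3\ge3\cdot4^{-1/3}t\ge\frac32t$.
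Hence $\Delta_N+1-\Delta>\frac{3N-1}{2N}$, as required.
\end{IEEEproof}

\section*{Appendix E: Proof of Proposition \ref{prop:counter}}

The idea is to let drift build up an error along the direction of small covariance, and then to change the regressor so that this error is amplified along the direction of large covariance.

\begin{IEEEproof}[Proof of Proposition \ref{prop:counter}]
Let $P\triangleq\diag(1,s^2)$, $w\triangleq[\,s^{-1}\ \ s^{-2}\,]^\rmT$, and $u\triangleq[\,1\ \ 0\,]^\rmT$.
For $0<\alpha\le1/(4s^2)$ and $\sigma_k\in\{0,1\}$ to be chosen, take $P_0=P$, $\Gamma_k=I_3$, no noise, and
\begin{align*}
\phi_k=\begin{bmatrix}\sqrt\alpha\,I_2\\ \sigma_kw^\rmT\end{bmatrix},\qquad
F_k=\phi_k^\rmT\phi_k=\alpha I_2+\sigma_kww^\rmT.
\end{align*}
Then $P_k=P$ and $M_k=I_2-\alpha P-\sigma_kPww^\rmT$ for all $k$.
Since $w^\rmT Pw=2/s^2$, we have $0\preceq F_k\preceq(\alpha s^2+2/s^2)P^{-1}\preceq\frac12P^{-1}$.
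Hence \eqref{eq:S} and A1) through A4) hold with
\begin{align*}
a=1,\quad b=2s^2,\quad N=1,\quad\bar\alpha=\alpha,\quad\bar\beta=\tfrac{3}{2s^2}.
\end{align*}
Thus $t=3$ and $\Delta_N=4/\alpha-1$. With $\delta_\theta=1$ and $\nu=0$, \eqref{eq:LB} gives $\varepsilon_{\rm LB}<8/\alpha$.
It therefore suffices to arrange that $\|\check\theta_k\|>s/(3\alpha)$ infinitely often.

We first choose $\alpha$. Let $B_\alpha\triangleq(I_2-\alpha P-Pww^\rmT)^{s^2}$.
Since $Pww^\rmT$ has rank one and trace $2/s^2$,
\begin{align*}
B_0=I_2-\big[1-(1-2/s^2)^{s^2}\big]\tfrac{s^2}{2}Pww^\rmT.
\end{align*}
The second entry of $Pww^\rmT u$ is $1/s$, so $\|B_0u\|\ge\frac s2(1-\exp(-2))>\frac s3$.
By continuity, we can fix $\alpha$ so small that
\begin{align}
(1-\alpha)\|B_\alpha u\|>s/3. \label{eq:amp}
\end{align}

Next, let $\sigma_0=0$ and $\theta_0=\theta_{{\rm true},0}=0$, so that $\check\theta_1=0$.
Divide the steps $k\ge1$ into cycles of length $T+s^2$.
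During the first $T$ steps of cycle $j$, set $\sigma_k=0$ and $\delta_{\theta,k-1}=-(-1)^ju$.
During the last $s^2$ steps, set $\sigma_k=1$ and $\delta_{\theta,k-1}=0$.
The true parameters are then periodic, so A5) through A8) hold.
By \eqref{eq:iss} with $\ell=1$, $\|\check\theta_k\|\le g\zeta$ for all $k\ge1$, and $g\zeta$ does not depend on $T$.

Each of the first $T$ steps of cycle $j$ applies to the error the map $x\mapsto(I_2-\alpha P)(x+(-1)^ju)$.
This map is a contraction with factor $1-\alpha$ and fixed point $(-1)^j\frac{1-\alpha}{\alpha}u$.
The last $s^2$ steps together multiply the error by $B_\alpha$.
Hence, at the end of every cycle, the norm of the error is at least
\begin{align*}
\frac{1-\alpha}{\alpha}\|B_\alpha u\|-\|B_\alpha\|(1-\alpha)^T\Big(g\zeta+\frac1\alpha\Big).
\end{align*}
By \eqref{eq:amp}, this exceeds $s/(3\alpha)$ if $T$ is large enough.
\end{IEEEproof}

\begin{thebibliography}{10}

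\bibitem{LB}
B.~Lai and D.~S. Bernstein, ``Generalized forgetting recursive least squares: Stability and robustness guarantees,'' arXiv:2308.04259, 2023.

\bibitem{Parkum}
J.~E. Parkum, N.~K. Poulsen, and J.~Holst, ``Recursive forgetting algorithms,'' \emph{Int. J. Control}, vol.~55, no.~1, pp.~109--128, 1992.

\bibitem{Bin}
M.~Bin, ``Generalized recursive least squares: Stability, robustness, and excitation,'' \emph{Syst. Control Lett.}, vol.~161, 2022.

\bibitem{Johnstone}
R.~M. Johnstone, C.~R. Johnson, Jr., R.~R. Bitmead, and B.~D.~O. Anderson, ``Exponential convergence of recursive least squares with exponential forgetting factor,'' \emph{Syst. Control Lett.}, vol.~2, no.~2, pp.~77--82, 1982.

\bibitem{BB}
S.~Br\"uggemann and R.~R. Bitmead, ``Exponential convergence of recursive least squares with forgetting factor for multiple-output systems,'' arXiv:2003.07334, 2020.

\bibitem{GS}
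G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.

\bibitem{Landau}
I.~D. Landau, R.~Lozano, M.~M'Saad, and A.~Karimi, \emph{Adaptive Control: Algorithms, Analysis and Applications}, 2nd~ed. Springer, 2011.

\bibitem{DP}
J.~J. Deyst and C.~F. Price, ``Conditions for asymptotic stability of the discrete minimum-variance linear estimator,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~6, pp.~702--705, 1968.

\bibitem{Jazwinski}
A.~H. Jazwinski, \emph{Stochastic Processes and Filtering Theory}. Academic Press, 1970.

\bibitem{LBK}
B.~Lai and D.~S. Bernstein, ``Adaptive Kalman filtering developed from recursive least squares forgetting algorithms,'' arXiv:2404.10914, 2024.

\end{thebibliography}

\end{document}
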